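# Masking the State from the Stronger Receiver of a Gaussian Broadcast Channel: When Do Gaussian Auxiliaries Suffice?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends private messages over a two-receiver Gaussian broadcast channel with noise variances $N_1<N_2$. It knows the additive Gaussian states $S_1,S_2$ noncausally and must limit what the stronger receiver learns about them. If $\operatorname{Var}(S_1-S_2)\le N_2-N_1$, we determine the rate-leakage region at every power, provided the rate of the stronger receiver is at least an explicit constant $r_0$. For independent states with variances $Q_1+Q_2\le N_1^2/N_2$, this constant is zero. The optimal scheme uses jointly Gaussian variables. If $\operatorname{Var}(S_1-S_2)>N_2-N_1$, then at every sufficiently large power the single-letter jointly Gaussian evaluation of the Marton–Gel'fand–Pinsker scheme is strictly suboptimal, even with time sharing and power control, and even at rates above $r_0$. For $S_1=S_2$ we obtain the entire region with leakage constraints at both receivers.

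## I. Introduction

The subject of this paper is a Gaussian broadcast channel (BC) with additive interference. The encoder sees the interference in advance and wishes to keep it private while delivering one message to each receiver.

Gel'fand and Pinsker [1] found the capacity of a single-user channel whose state is known noncausally to the encoder. Costa [2] showed that additive Gaussian interference then causes no loss of rate. Cohen and Lapidoth [3] extended his dirty paper coding to other interference laws.

Bergmans [4] proved the converse for the scalar Gaussian BC, and Gaussian inputs remain optimal for the vector channel [5], [6]. Steinberg [7] studied degraded BCs with state. Steinberg and Shamai [8] combined Marton's coding [9] with Gel'fand–Pinsker coding, and showed that known interference leaves the Gaussian BC capacity region unchanged.

Merhav and Shamai [10] introduced state masking, in which the leakage $I(S^n;Y^n)/n$ is traded against the rate, and solved the single-user Gaussian case. Koyluoglu, Soundararajan and Vishwanath [11] studied conveying a state to one receiver while masking it from another. The closest work is that of Dikshtein and Shamai [12], who posed the masking problem for the BC; a vector version appears in [13]. They stated that, in the Gaussian case, ordinary dirty paper coding meets their outer bound. That outer bound is the best published converse we know of. As Section V shows, it is not attained at the stronger receiver, which can exploit the structure of the other user's codebook.

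This leads to a question that [12] does not raise. The stronger receiver may or may not be able to decode the other user's codeword, and the two situations call for different codes. Does a jointly Gaussian choice of auxiliary variables remain optimal?

In this work we constrain the leakage at the stronger receiver and show that the answer changes at $\operatorname{Var}(S_1-S_2)=N_2-N_1$. At or below this value we prove a matching converse for all $R_1\ge r_0$, where $r_0$ does not depend on the power. Above it, at large power, a Gaussian mixture beats every time-shared single-letter Gaussian choice. For a common state we also treat masking at both receivers, with no restriction on the rates.

## II. Notations and Problem Formulation

Logarithms are natural, $C(x)=\frac12\log(1+x)$, and $\preceq$ is the positive semidefinite order. We write $J[x]=x^{\mathsf T}Jx$. The channel is
$$Y_k=X+S_k+Z_k,\qquad Z_k\sim\mathcal N(0,N_k),\qquad 0<N_1<N_2 .$$
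The states $S_1,S_2$ are zero-mean and jointly Gaussian, and they may be correlated. We represent the pair by a vector $S$ of dimension one or two with nonsingular covariance $\bar\Sigma$. States and noises are i.i.d. in time, and the noises are independent of the states and the input. Put
$$T=S_2-S_1,\qquad \nu=N_2-N_1 .$$
Only the marginal channels matter. We therefore take $Y_2=Y_1+T+Z'$ with an independent $Z'\sim\mathcal N(0,\nu)$.

A code of length $n$ has independent uniform messages $M_1,M_2$ of rates $R_1,R_2$, independent of $S^n$. A possibly randomized encoder maps $(M_1,M_2,S^n)$ to $X^n$ with $\|X^n\|^2\le nP$. Decoder $k$ estimates $M_k$ from $Y_k^n$.

**Definition 1.** A triple $(R_1,R_2,E_1)$ is achievable if there are codes whose error probability tends to zero and for which $\limsup_n I(S^n;Y_1^n)/n\le E_1$. The closure of the set of achievable triples is $\mathcal R(P)$.

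**Definition 2.** The region $\mathcal R_4(P)$ of quadruples $(R_1,R_2,E_1,E_2)$ is defined in the same way, with the additional requirement $\limsup_n I(S^n;Y_2^n)/n\le E_2$.

## III. Main Results

We first give an inner bound. It uses the scheme of [8], [12], with a cloud center $W$ and satellites $V,U$, but its leakage term differs from that of [12]. For a law $P_{WVUX|S}$, define
$$\begin{aligned}
\rho_0&=\min_k I(W;Y_k)-I(W;S),\\
\rho_2&=I(V;Y_2|W)-I(V;S|W),\\
\rho_1&=I(U;Y_1|W)-I(U;V,S|W).
\end{aligned}$$

**Proposition 1.** Suppose that $\mathbb EX^2\le P$, and that each of $\rho_0,\rho_2,\rho_1$ is positive unless the corresponding variable $W,V,U$ is constant. Then $\mathcal R(P)$ contains every triple with
$$\begin{aligned}
&R_1\le\rho_1,\qquad R_2\le\rho_0+\rho_2,\\
&E_1\ge I(S;W,Y_1)+I(V;Y_1|W,S)-\rho_2+I(U;V,S|W,Y_1).
\end{aligned}\tag{1}$$

Let $\mathcal R_G(P)$ be the region obtained from Proposition 1 with jointly Gaussian $(S,X,W,V,U)$, where the auxiliaries may be vectors. Time sharing and power control are allowed, so the closed convex hull is taken in $(R_1,R_2,E_1,P)$.

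Next, set
$$q=\max\{\operatorname{Var}S_1,\operatorname{Var}T\},\qquad r_0=\max\left\{0,\ \frac12\log\frac{q+\sqrt{q^2+4q\nu}}{2N_1}\right\}.$$
Thus $r_0=0$ exactly when $q\le N_1^2/N_2$.

**Theorem 1.** Let $\operatorname{Var}(S_1-S_2)\le N_2-N_1$ and $R_1\ge r_0$. Then $(R_1,R_2,E_1)\in\mathcal R(P)$ if and only if
$$R_1\le I(X;Y_1|W,S),\qquad R_2\le I(W;Y_2)-I(W;S),\qquad E_1\ge I(S;W,Y_1)\tag{2}$$
for some jointly Gaussian $(S,X,W)$ with scalar $W$ and $\mathbb EX^2\le P$. All these triples belong to $\mathcal R_G(P)$.

**Theorem 2.** Let $\operatorname{Var}(S_1-S_2)>N_2-N_1$. For every $r$ there is a $P_0$ such that, for every $P\ge P_0$, the set $\mathcal R(P)\setminus\mathcal R_G(P)$ contains a triple with $R_1>r$.

**Corollary 1.** The regions $\mathcal R(P)$ and $\mathcal R_G(P)$ agree on $\{R_1\ge r_0\}$ for every $P$ if and only if $\operatorname{Var}(S_1-S_2)\le N_2-N_1$.

When both receivers see the same state, the method gives the whole four-dimensional region.

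**Theorem 3.** Let $S_1=S_2$. Then $\mathcal R_4(P)$ consists of the quadruples that satisfy (2) and $E_2\ge I(S;W,Y_2)$ for some jointly Gaussian $(S,X,W)$ with scalar $W$ and $\mathbb EX^2\le P$.

Section IV describes the arguments, and Appendices A–D contain the proofs.

## IV. Proofs Outline

### A. Inner bound

We use the random binning method of Yassaee, Aref and Gohari [14]. The bin indices that specify the code are treated as part of receiver 1's observation. Given $S^n$, that receiver can simulate $Y_2^n$ and recover all three auxiliary sequences, which leads to (1). The role of $W$ resembles that of the first layer in secure source coding [15].

### B. Outer bound

We compare a code with a stationary point of the Gaussian optimization problem. The difference is a signed sum of relative entropies. Each of them is the value of a function of a matrix, and the gradient of this function is monotone in the positive semidefinite order. The sum has the right sign if one matrix can be placed above two given matrices and below two others. We construct that matrix under the hypotheses of Theorem 1.

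This is a monotone path argument in the tradition of [16], [17]. The gradient formula comes from [18], [19]. Its monotonicity is a form of data processing for Fisher information [20]; see also [21].

### C. Suboptimality of Gaussian auxiliaries

Above the threshold, the best Gaussian scheme has a nontrivial $W$ when $R_2$ has small weight, and a constant $W$ when it has large weight. For some weights, both kinds are optimal, and their Lagrange multipliers differ. We then choose between the two schemes letter by letter, with a probability that may depend on the state, and include the choice in the cloud center. This is strictly better than time sharing. For a different way of improving on Gaussian inputs in Gaussian networks, see Abbe and Zheng [22].

## V. Gaussian BC with Independent States

In the model of [12], the states are independent with variances $Q_1,Q_2$. Hence $q=\operatorname{Var}T=Q_1+Q_2$.

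**Corollary 2.** If $Q_1+Q_2\le\min\{N_2-N_1,\ N_1^2/N_2\}$, then (2) describes all of $\mathcal R(P)$ for every $P$. If $N_2/N_1\le(1+\sqrt5)/2$, then $\mathcal R(P)=\mathcal R_G(P)$ for every $P$ if and only if $Q_1+Q_2\le N_2-N_1$.

*Proof.* In the first case $r_0=0$. In the second case $N_2-N_1\le N_1^2/N_2$, so the claim follows from the first case and Theorem 2. ∎

For $R_2>0$, the variables in (2) can be written as
$$X=X_1+X_2+\beta^{\mathsf T}S,\qquad W=X_2+\alpha^{\mathsf T}S,$$
where $X_1,X_2,S$ are independent and Gaussian. Both $\alpha$ and $\beta$ are free parameters.

Assume the first condition of Corollary 2. Consider the capacity-achieving rates $R_1=C(P_1/N_1)$ and $R_2=C(P_2/(P_1+N_2))$, where $P_1+P_2=P$ and $P_2>0$. Since
$$I(W;Y_2)-I(W;S)=I(W;Y_2|S)-I(W;S|Y_2),$$
the rate constraints in (2) force $\beta=0$, $\operatorname{Var}X_k=P_k$ and $W=X_2+\frac{P_2}{P+N_2}S_2$. The least possible leakage is therefore
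$$I(S;W,Y_1)=C\!\left(\frac{Q_1+Q_2P_2(P+Q_1+N_1)/(P+N_2)^2}{P_1+N_1}\right).$$

Whenever $Q_1+Q_2>0$, this exceeds the value $C(Q_1/(P+N_1))$ given in [12, Theorem 2]. The achievability proof in [12] treats the channel from $(W^n,U^n,S^n)$ to $Y_1^n$ as memoryless. That step fails because $V^n$ is confined to a codebook.

## VI. Conclusions

For masking at the stronger receiver and rates $R_1\ge r_0$, jointly Gaussian auxiliaries are optimal at every power exactly when $\operatorname{Var}(S_1-S_2)\le N_2-N_1$. In that case the region is (2). We have not determined the region above the threshold. For unequal states, we have also not determined the part $R_1<r_0$ or the region $\mathcal R_4(P)$.

## Appendix A: Proof of Proposition 1

It suffices to treat finite-valued $W,V,U$. For the general case, quantize $V,U$ and then $W$ along refining partitions, keeping the law of $(S,X)$. All information terms converge.

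We use two standard facts about a uniformly random binning of $A^n$, where $(A^n,B^n)$ is i.i.d. and $A$ is finite-valued [14].

- At a rate below $H(A|B)$, the bin index is asymptotically uniform and independent of $B^n$, in expected total variation.
- At a rate above $H(A|B)$, the bin index and $B^n$ determine $A^n$ with high probability.

Both rest on the law of large numbers for $\log P(A|B)$, so they hold for real-valued $B$.

*Binning.* Draw $(W,V,U,X,S)^n$ i.i.d. and fix a small $\delta>0$. Assign the following independent bin indices, omitting the row of any constant variable.

| Sequence | Index and its rate | Message part and its rate |
|---|---|---|
| $w^n$ | $F_0$: $f_0=\max_kH(W\mid Y_k)+\delta$ | $M_2'$: $\rho_0-2\delta$ |
| $(w^n,v^n)$ | $F_2$: $f_2=H(V\mid W,Y_2)+\delta$ | $M_2''$: $\rho_2-2\delta$ |
| $(w^n,u^n)$ | $F_1$: $f_1=H(U\mid W,Y_1)+\delta$ | $M_1$: $\rho_1-2\delta$ |

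Put $F=(F_0,F_1,F_2)$ and $M_2=(M_2',M_2'')$. The total rates of the rows are below $H(W|S)$, $H(V|W,S)$ and $H(U|W,V,S)$, respectively. We can therefore fix a binning for which $(F,M_1,M_2)$ is asymptotically uniform and independent of $S^n$. We can also require that, given $F$, receiver 1 recovers $(W^n,U^n)$ and receiver 2 recovers $(W^n,V^n)$ with high probability.

*Leakage.* From $(S^n,Y_1^n)$ one can simulate $Y_2^n$. Hence $(S^n,Y_1^n,F)$ determines all three sequences with high probability, and Fano's inequality gives
$$H(F|S^n,Y_1^n)\ge nH(W,V,U|S,Y_1)-o(n).$$
Also $H(F|Y_1^n)\le n[H(W|Y_1)+f_1+f_2]$. Let $E$ be the leakage expression in (1). Then
$$I(S^n;Y_1^n|F)\le nI(S;Y_1)+H(F|Y_1^n)-H(F|S^n,Y_1^n)\le n(E+2\delta)+o(n).$$

*The code.* For each value $f$, let the encoder draw $X^n$ from its conditional law given $(M_1,M_2,S^n,F=f)$. It sends zero instead if $\|X^n\|^2>n(P+\delta)$. For $f$ in a set of probability $1-o(1)$, this code has error probability $o(1)$, and its law is within total variation $\theta=o(1)$ of the i.i.d. model conditioned on $F=f$.

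Write these two laws of $(S^n,X^n)$ as mixtures with a common component of weight $1-\theta$. Conditioning on the component changes each mutual information by at most $\log2$. The code's remaining component has power $O(1/\theta)$ in $X+S_1$. The code's leakage is thus at most
$$I(S^n;Y_1^n|F=f)+2\log 2+n\theta\,C(O(1/\theta))=I(S^n;Y_1^n|F=f)+o(n).$$
By averaging, some such $f$ has leakage at most $n(E+2\delta)+o(n)$. Append a fraction $O(\delta)$ of zero inputs to meet the power constraint, and let $\delta\to0$. ∎

*Two evaluations.* The following choices are those of [2], [3].

(i) Suppose that $X$ given $(W,V,S)$ is Gaussian with variance $p=p(W)$. Put $X_1=X-\mathbb E[X|W,V,S]$, $\alpha=p/(p+N_1)$ and $U=X_1+\alpha(X-X_1+S_1)$. Given $W$, the variable $U-\alpha Y_1$ is independent of $(V,S,Y_1)$. Hence $\rho_1=\mathbb E\,C(p/N_1)$ and $I(U;V,S|W,Y_1)=0$.

(ii) Suppose that $X$ given $(W,S)$ is Gaussian with variance $w=w(W)$, and choose $0\le p(W)\le w$. Split $X=\mathbb E[X|W,S]+X_1+X_2$, with conditionally independent Gaussian parts of variances $p$ and $w-p$. Take
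$$V=X_2+\frac{w-p}{w+N_2}\big(\mathbb E[X|W,S]+S_2\big),$$
and take $U$ as in (i). Then $\rho_2=\frac12\mathbb E\log\frac{w+N_2}{p+N_2}$, and we obtain the triple
$$\begin{aligned}
R_1&=\mathbb E\,C(p/N_1),\qquad R_2=I(W;Y_2)-I(W;S)+\rho_2,\\
E_1&=I(S;W,Y_1)+\tfrac12\mathbb E\log\tfrac{w+N_1}{p+N_1}-\rho_2\\
&=I(W;S)+h(Y_1|W)-\tfrac12\mathbb E\log 2\pi e(p+N_1)-\rho_2 .
\end{aligned}\tag{3}$$
It is achievable if $W$ is constant, or if $I(W;Y_1)\ge I(W;Y_2)>I(W;S)$.

## Appendix B: Proof of Theorem 1

### A. Direct part

Let $(S,X,W)$ be as in (2), and choose $U$ by evaluation (i). If $I(W;Y_2)=I(W;S)$, take the cloud center and $V$ constant. Otherwise $I(W;Y_2)>I(W;S)$, and there are two cases.

If $I(W;Y_1)\ge I(W;Y_2)$, use $W$ as the cloud center and take $V$ constant. Then (1) is (2).

If $I(W;Y_1)<I(W;Y_2)$, use a constant cloud center and $V=W$. The leakage in (1) is then $I(S;W,Y_1)+I(W;Y_1)-I(W;Y_2)$, which is smaller than required.

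### B. An extremal inequality

Let $\Omega$ be a random matrix with $n$ columns and finite second moments, and let $M$ be finite-valued. Let $Z$ be an independent matrix of i.i.d. standard Gaussians. For $0\preceq\Gamma\preceq I$, let $D(\Gamma)$ be the relative entropy of the law of
$$\Gamma^{1/2}\Omega+(I-\Gamma)^{1/2}Z$$
with respect to the law of $Z$. Let $D_M(\Gamma)$ be the corresponding conditional relative entropy given $M$. Assume $D_M(I)<\infty$.

**Lemma 1.** Let $\Gamma_1,\Gamma_2,\Gamma_S,\Gamma_*$ lie between $0$ and $I$, with $\Gamma_2\preceq\Gamma_*$ and $\Gamma_S\preceq\Gamma_*$. For real $a,b$ and $\lambda\ge0$, put
$$\Delta=\Gamma_1-\Gamma_2,\qquad A=b(I-\Gamma_2),\qquad B=A+(a-b)(\Gamma_S-\Gamma_2)+\lambda(\Gamma_*-\Gamma_2).$$
Suppose that some matrix $\Pi$ satisfies
$$0\preceq\Pi,\qquad \Delta\preceq\Pi,\qquad\Pi\preceq A,\qquad\Pi\preceq B.\tag{4}$$
Then
$$D(\Gamma_1)-D(\Gamma_2)\le bD_M(I)+(a-b)D_M(\Gamma_S)+\lambda D_M(\Gamma_*)-(a+\lambda)D_M(\Gamma_2).\tag{5}$$

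*Proof.* For $0\prec\Gamma\prec I$, put $\Lambda=(I-\Gamma)^{-1}-I$ and $O_\Lambda=\Lambda\Omega+\Lambda^{1/2}Z$. Expanding the relative entropy gives
$$D_M(\Gamma)=-I(\Omega;O_\Lambda|M)-\tfrac n2\log\det(I-\Gamma)+\tfrac12\operatorname{tr}\Gamma(\mathbb E\,\Omega\Omega^{\mathsf T}-nI).\tag{6}$$
Let $\hat\Omega=\mathbb E[\Omega|O_\Lambda,M]$ and $\mathcal E=\mathbb E(\Omega-\hat\Omega)(\Omega-\hat\Omega)^{\mathsf T}$. The vector I-MMSE formula [18] states that $\nabla_\Lambda I(\Omega;O_\Lambda|M)=\mathcal E/2$. Since $d\Lambda=(I+\Lambda)\,d\Gamma\,(I+\Lambda)$, we get
$$2\nabla D_M(\Gamma)=\mathbb E\,\Omega\Omega^{\mathsf T}+n\Lambda-(I+\Lambda)\mathcal E(I+\Lambda)=\mathbb E\,\phi_\Lambda\phi_\Lambda^{\mathsf T},$$
where
$$\phi_\Lambda=(I+\Lambda)\hat\Omega-O_\Lambda=\mathbb E[\Omega-\Lambda^{1/2}Z\mid O_\Lambda,M].$$

If $\Gamma\preceq\Gamma'$, then $\Lambda\preceq\Lambda'$. We can realize $O_{\Lambda'}=O_\Lambda+O_{\Lambda'-\Lambda}$ with independent noises, and the sum is a sufficient statistic for $\Omega$. It follows that $\mathbb E[\phi_{\Lambda'}|O_\Lambda,M]=\phi_\Lambda$. Removing $M$ is one more conditional expectation. By Jensen's inequality,
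$$0\preceq\nabla D(\Gamma)\preceq\nabla D_M(\Gamma)\preceq\nabla D_M(\Gamma')\qquad(\Gamma\preceq\Gamma').\tag{7}$$

Write $\Gamma_\omega=I$, fix $0<\epsilon<\delta<1$, and define
$$\Gamma_j(t)=\epsilon I+(1-\delta)\big[(1-t)\Gamma_2+t\Gamma_j\big],\qquad 0\le t\le1 .$$
Let $\Phi_1=\nabla D(\Gamma_1(t))$, and let $\Phi_j=\nabla D_M(\Gamma_j(t))$ for $j\in\{\omega,S,*\}$.

Evaluate the right side of (5) minus its left side at the matrices $\Gamma_j(t)$. This difference vanishes at $t=0$. Its derivative is $1-\delta$ times
$$\begin{aligned}
&\operatorname{tr}(\Phi_\omega-\Phi_S)(A-\Pi)+\operatorname{tr}\Phi_S(B-\Pi)+\operatorname{tr}(\Phi_\omega-\Phi_1)\Pi\\
&\qquad+\operatorname{tr}\Phi_1(\Pi-\Delta)+\lambda\operatorname{tr}(\Phi_*-\Phi_S)(\Gamma_*-\Gamma_2).
\end{aligned}$$
By (4) and (7), each term is the trace of a product of two positive semidefinite matrices. The difference is therefore nonnegative at $t=1$.

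Let $\epsilon\to0$, using the continuity of (6) on $0\preceq\Gamma\prec I$. Then let $\delta\to0$. Data processing and lower semicontinuity give $D_M((1-\delta)\Gamma)\to D_M(\Gamma)$, and the same holds for $D$. ∎

### C. Construction of the matrix Π

Let $\omega=(S,Y_1)$, and define vectors $e_0,e_1,e_2$ by
$$e_0^{\mathsf T}\omega=Y_1-S_1,\qquad e_1^{\mathsf T}\omega=Y_1,\qquad e_2^{\mathsf T}\omega=Y_1+T.$$
Under a reference law $\omega\sim\mathcal N(0,K)$ with $K\succ0$, write
$$\Sigma=\operatorname{Cov}S,\qquad v_k=\operatorname{Var}Y_k,\qquad \sigma^2=\operatorname{Var}(Y_1|S),\qquad T_k=\mathbb E[Y_k|S].$$
Thus $T_2=T_1+T$. The gradients in $K$ of $\log\det K$, $\log\det\Sigma$ and $\log v_k$ are
$$J_\omega=K^{-1},\qquad J_S=\Sigma^{-1}\oplus0,\qquad J_k=e_ke_k^{\mathsf T}/v_k.$$
All variances in this subsection refer to the reference law.

**Lemma 2.** Let $a,b\ge1$, and put
$$\Delta=J_1-J_2,\qquad A=b(J_\omega-J_2),\qquad B=A+(a-b)(J_S-J_2).$$
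Let $\tau_z=\operatorname{Var}(T-zT_2|Y_2)$. Suppose that
$$\Delta\preceq B,\qquad \tau_0\le\nu,\qquad \tau_z\le\frac{\sigma^4}{\sigma^2+\nu}\quad(0\le z\le1).$$
Then some $\Pi$ satisfies (4).

*Proof.* Scale all variables so that $\sigma^2+\nu=1$. The last hypothesis becomes $\tau_z\le(1-\nu)^2$.

*Coordinates.* Regard $T,T_1,T_2$ as linear functions of the state. For $x=(s,y)$, put
$$u=y-T_1(s),\qquad \theta=\frac{y+T(s)}{v_2},\qquad \zeta=s-\theta\operatorname{Cov}(S,Y_2),$$
and let $\|\zeta\|^2=\zeta^{\mathsf T}\operatorname{Cov}(S|Y_2)^{-1}\zeta$. Then $u=\theta-T_2(\zeta)$, so $(\zeta,u)$ are linear coordinates for $x$.

We have $J_\omega[x]=J_S[x]+u^2/(1-\nu)$. Factoring the density of $(S,Y_2)$ in both orders gives $J_S[x]+u^2=J_2[x]+\|\zeta\|^2$. Hence
$$A[x]=b\|\zeta\|^2+\frac{b\nu}{1-\nu}u^2,\qquad B[x]=a\|\zeta\|^2+gu^2,\qquad g=\frac b{1-\nu}-a.$$

*A family of candidates.* For real $z$, let $c_z=(v_2-\operatorname{Cov}(T,Y_2)-z)/v_2$, and put
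$$\begin{aligned}
\ell_z(x)&=y-c_z(y+T(s))=zu-(T-zT_2)(\zeta),\\
m_z&=v_1-c_z^2v_2=\tau_z-\nu+2z-z^2 .
\end{aligned}\tag{8}$$
To verify the second identity, consider $Y_2-T-z(Y_2-T_2)$. Its variance is $v_1+\nu-2z+z^2$, its covariance with $Y_2$ is $c_zv_2$, and its conditional variance given $Y_2$ is $\tau_z$.

If $m_z>0$, let $\Pi[x]=\ell_z(x)^2/m_z$. The Cauchy–Schwarz inequality gives
$$\frac{y^2}{v_1}\le\frac{\ell_z(x)^2}{m_z}+\frac{(y+T(s))^2}{v_2},$$
so $\Delta\preceq\Pi$. By (8) and Cauchy–Schwarz again, $\Pi\preceq A$ and $\Pi\preceq B$ hold whenever
$$\varphi_A(z)=m_z-\frac{\tau_z}b-\frac{z^2(1-\nu)}{b\nu}\qquad\text{and}\qquad\varphi_B(z)=m_z-\frac{\tau_z}a-\frac{z^2}g$$
are nonnegative and $g>0$. It remains to find such a $z\ne0$; then $m_z>0$ automatically.

We may assume $g>0$. Indeed, at $\zeta=0$, $\theta=1$, we have $g=B[x]\ge\Delta[x]=(\nu-\tau_0)v_2/v_1\ge0$. If $g=0$, increase $b$ slightly and take a limit of the resulting matrices $\Pi$, which are bounded.

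The hypothesis $J_1\preceq J_2+B$ and the Sherman–Morrison formula give
$$v_1\ge e_1^{\mathsf T}(J_2+B)^{-1}e_1=\min_c\big\{c^2v_2+B^{-1}[e_1-ce_2]\big\}=\min_z\Big\{c_z^2v_2+\frac{\tau_z}a+\frac{z^2}g\Big\}.$$
So $\varphi_B$ is nonnegative somewhere.

*Case $g\ge\nu/(1-\nu)$.* Since $m_\nu=\tau_\nu+\nu(1-\nu)$, the choice $z=\nu$ works.

*Case $g<\nu/(1-\nu)$.* Here $a>b$ and $1+1/g>1/\nu$. Thus
$$\varphi_B(0)\le-\frac\nu a,\qquad \varphi_B(z)<\tau_z-\frac{(z-\nu)^2}{\nu}\quad(z\ne0).$$
The function $\sqrt{\tau_z}$ is 1-Lipschitz, because $\operatorname{Var}(T_2|Y_2)\le\operatorname{Var}(Y_2-T_2)=1$. Hence $\sqrt{\tau_z}\le\sqrt\nu+|z|$ for $z<0$, and $\sqrt{\tau_z}\le z-\nu$ for $z\ge1$. It follows that $\varphi_B<0$ outside $(0,1)$.

The quadratic $\varphi_B$ therefore has roots $0<z_-\le z_+<1$. Its leading coefficient is negative, with absolute value at most $1+1/g\le1/(g(1-\nu))$. Consequently
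$$z_+^2\ge z_-z_+\ge\frac{g\nu(1-\nu)}a .$$
Subtracting $\varphi_B(z_+)=0$ from $\varphi_A(z_+)$ gives
$$\varphi_A(z_+)=\frac{a-b}{ab}\left[\frac{a(1-\nu)z_+^2}{g\nu}-\tau_{z_+}\right]\ge\frac{a-b}{ab}\big[(1-\nu)^2-\tau_{z_+}\big]\ge0 .$$
Take $z=z_+$. ∎

### D. Converse part

Let $(R_1,R_2,E_1)$ be achievable with $R_1\ge r_0$, and write $M=M_2$. Fano's inequality gives the first two bounds below. The third uses $I(M;Y_1^n|S^n)\le H(M)$.
$$\begin{aligned}
nR_1&\le h(Y_1^n|S^n,M)-h(Z_1^n)+o(n),\\
nR_2&\le h(Y_2^n)-h(Y_2^n|M)+o(n),\\
nE_1&\ge h(Y_1^n)-h(Y_1^n|S^n,M)-nR_2-o(n).
\end{aligned}\tag{9}$$
In particular, $R_1\le C(P/N_1)$.

*A Gaussian stationary point.* Fix $\gamma>0$. Consider pairs $0\prec K\preceq\bar K$ such that the state block of $\bar K$ is $\bar\Sigma$ and
$$\bar K[e_0]\le P+N_1+1/\gamma,\qquad \sigma^2\ge N_1e^{2R_1}.$$
A bar marks a quantity computed from $\bar K$. Each such pair arises as $\bar K=\operatorname{Cov}\omega$ and $K=\operatorname{Cov}(\omega|W)$ for a jointly Gaussian $(S,X,W)$, where $W$ has dimension $\operatorname{rank}(\bar K-K)$. The three bounds in (2) are then
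$$R_1^G=\tfrac12\log\frac{\sigma^2}{N_1},\qquad R_2^G=\tfrac12\log\frac{\bar v_2\det\Sigma}{v_2\det\bar\Sigma},\qquad E_1^G=\tfrac12\log\frac{v_1\det\bar\Sigma}{\det K}.$$

Put $d_R=R_2^G-R_2$ and $d_E=E_1-E_1^G$. Minimize $e^{-\gamma d_R}+e^{-\gamma d_E}$ over these pairs. A minimizer exists because the feasible set is bounded and $E_1^G\to\infty$ as $\det K\to0$.

The constraints are convex, since $\sigma^2$ is concave in $K$. They are strictly feasible, since $R_1\le C(P/N_1)$. The Karush–Kuhn–Tucker conditions therefore hold. Put $\mu_2=e^{\gamma(d_E-d_R)}$ and $a=1+\mu_2$. There are $\mu_1,\eta\ge0$ and a symmetric $\Psi$ such that, with $b=1+\mu_1$,
$$G:=bJ_\omega+(a-b)J_S-\mu_2J_2-J_1\succeq0,\qquad G(\bar K-K)=0,\tag{10}$$
$$G+\mu_2\bar J_2=\eta\,e_0e_0^{\mathsf T}+(\Psi\oplus0).\tag{11}$$
Moreover $\mu_1(R_1^G-R_1)=0$, and $\eta=0$ unless the power constraint is tight.

On the hyperplane $y=T_1(s)$, the forms $J_S$ and $J_\omega$ agree. There $G\succeq\mu_2(J_\omega-J_2)\succ0$. Hence $G$ has nullity at most one, and $\operatorname{rank}(\bar K-K)\le1$.

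*The hypotheses of Lemma 2.* Apply the last row of (11) to $\omega$. This gives the identity of linear forms
$$\frac b{\sigma^2}(Y_1-T_1)=\frac{Y_1}{v_1}+\mu_2\Big(\frac1{v_2}-\frac1{\bar v_2}\Big)(Y_1+T)+\eta\,(Y_1-S_1).$$
The three coefficients on the right are nonnegative and sum to $b/\sigma^2$. So $T_1$ is a convex combination of $0,-T,S_1$. For $0\le z\le1$, the form $T-zT_2=(1-z)T-zT_1$ is then a convex combination of $0,T,-S_1$.

Since $\Sigma\preceq\bar\Sigma$, we obtain $\tau_z\le q$ and $\tau_0\le\nu$. The condition $R_1\ge r_0$ gives $q\le\sigma^4/(\sigma^2+\nu)$. Finally, $B-\Delta=G\succeq0$. Thus Lemma 2 applies.

*Comparison with the code.* Take $\Omega=K^{-1/2}(\omega_1,\dots,\omega_n)$ and $\Gamma_j=K^{1/2}J_jK^{1/2}$. Then $D_M(I)<\infty$, because $h(\omega^n|M)\ge h(S^n)+h(Z_1^n)$. By congruence, Lemmas 1 and 2 give (5) with $\lambda=0$.

Let $\hat K=\frac1n\sum_i\mathbb E\,\omega_i\omega_i^{\mathsf T}$. For $j=1,2,S,\omega$, let $O_j$ be $Y_1,Y_2,S,\omega$, respectively, and let $K_j$ be its reference covariance. Up to a rotation and independent Gaussian coordinates, the observation that defines $D(\Gamma_j)$ is $K_j^{-1/2}O_j^n$. Therefore
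$$h(O_j^n)=\tfrac n2\big[\log\det(2\pi eK_j)+\operatorname{tr}J_j(\hat K-K)\big]-D(\Gamma_j).\tag{12}$$
The same identity holds for $h(O_j^n|M)$, with $D_M$ in place of $D$.

From (9) and $h(S^n|M)=h(S^n)$,
$$\begin{aligned}
n(\mu_1R_1+\mu_2R_2-E_1)\le{}&\mu_2h(Y_2^n)-a\,h(S^n)-\mu_1h(Z_1^n)+o(n)\\
&+\big[h(Y_2^n)-h(Y_1^n)+b\,h(\omega^n|M)+(a-b)h(S^n|M)-a\,h(Y_2^n|M)\big].
\end{aligned}$$
Bound the bracket by (12) and (5). Bound the first term by
$$h(Y_2^n)\le\tfrac n2\big[\log2\pi e\bar v_2+\operatorname{tr}\bar J_2(\hat K-\bar K)\big].$$
Using $\operatorname{tr}G(\bar K-K)=0$, we obtain
$$\mu_1R_1+\mu_2R_2-E_1\le\mu_1R_1^G+\mu_2R_2^G-E_1^G+\tfrac12\operatorname{tr}(G+\mu_2\bar J_2)(\hat K-\bar K)+o(1).$$
The matrices $\hat K$ and $\bar K$ have the same state block. By (11), the trace equals $\eta(\hat K[e_0]-\bar K[e_0])\le0$.

Hence $\mu_2d_R+d_E\ge0$, that is,
$$d_Re^{-\gamma d_R}+d_Ee^{-\gamma d_E}\ge0.$$
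Since $te^{-\gamma t}\le\min\{t,1/\gamma\}$ for all real $t$, both $d_R$ and $d_E$ are at least $-1/\gamma$.

Let $\gamma\to\infty$ along a subsequence on which $(\bar K,K)$ converges. The bound on $E_1^G$ keeps $K$ nonsingular. The limit has $\operatorname{rank}(\bar K-K)\le1$, has power at most $P$, and satisfies (2). ∎

## Appendix C: Proof of Theorem 2

### A. The Gaussian optimization problem

Let $\mu_-=\nu/\operatorname{Var}T$. Fix $\mu_+>\max\{\mu_-,C_0\}$, where $C_0$ is the constant in (16) below; it depends only on $\operatorname{Var}T$, $N_1$ and $N_2$. For $(\mu_2,p^*)$ in the rectangle $[\mu_-,\mu_+]\times[P/4,P]$, put
$$a=1+\mu_2,\qquad b=a\,\frac{p^*+N_1}{p^*+N_2},\qquad \mu_1=b-1,\qquad \eta=\frac{\mu_2}{2p^*},$$
$$L=\mu_1R_1+\mu_2R_2-E_1-\tfrac\eta2\,\mathbb EX^2 .$$
We take $P$ large, so that $0<\mu_1<\mu_2$. Limits as $P\to\infty$ are uniform on the rectangle.

For a jointly Gaussian choice in Proposition 1, let $w=\operatorname{Var}(X|W,S)$ and $p=\operatorname{Var}(X|W,V,S)$. Then $\rho_2\le I(V;Y_2|W,S)$ and $\rho_1\le I(U;Y_1|W,V,S)\le C(p/N_1)$. So (3) is at least as good as (1) in each coordinate.

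Let $L^*$ be the maximum of $L$ over the expressions (3), with $(S,X,W)$ jointly Gaussian and $0\le p\le w$. The achievability condition after (3) is not imposed. Every point of $\mathcal R_G(P)$ satisfies
$$\mu_1R_1+\mu_2R_2-E_1\le L^*+\eta P/2.\tag{13}$$

Use the notation of Appendix B, with $\bar K=\operatorname{Cov}\omega$ and $K=\operatorname{Cov}(\omega|W)$. Let $\tilde K=\operatorname{Cov}((S,Y_2)|W)$. Substitution gives
$$2L=\mu_2\log\bar v_2-\eta\bar K[e_0]+\Theta(K)+\xi(p)-a\log\det\bar\Sigma+\text{const},\tag{14}$$
where
$$\Theta(K)=a\log\det\tilde K-\mu_2\log v_2-\log v_1,\qquad \xi(p)=b\log(p+N_1)-a\log(p+N_2).$$
The function $\xi$ increases up to $p^*$ and then decreases. The best $p$ is therefore $\min\{w,p^*\}$, and $f(K)=\Theta(K)+\xi(\min\{w,p^*\})$ is continuously differentiable.

Let $\bar w=\operatorname{Var}(X|S)$. In (3) we have $E_1\ge0$ and $R_2\le\frac12\log\frac{\bar w+N_2}{p+N_2}$. Hence
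$$\frac{2L}{\mu_2}\le\log\frac{\bar w+N_2}{N_1}+\log\frac{p+N_1}{p+N_2}-\frac{\mathbb EX^2}{2p^*}.$$
Also, $L\to-\infty$ if $\det\Sigma\to0$ at bounded power. Maximizers therefore exist, and for fixed $P$ they lie in a compact set.

The choice $X\sim\mathcal N(0,2p^*)$, independent of $S$, with $W$ constant and $p=w$, gives $2L/\mu_2=\log(2p^*/N_1)-1-o(1)$. Comparing with the upper bound, every maximizer has
$$\bar w/p^*\to2,\qquad \mathbb EX^2/p^*\to2,\qquad p\to\infty.\tag{15}$$

Let $\kappa$ and $\tau$ be the regression coefficient and the residual variance of $T$ on $Y_2$, given $W$. Let $\bar\kappa,\bar\tau$ be their unconditional versions. By (15), $\operatorname{Var}\mathbb E[X|S]=o(p^*)$, so $\bar\kappa\to0$ and $\bar\tau\to\operatorname{Var}T$. For large $P$, every maximizer thus satisfies
$$\bar w>p^*,\qquad p>0,\qquad C(p/N_1)>r,\qquad|\bar\kappa|\le1,\qquad \bar\tau-\nu\ge\tfrac12(\operatorname{Var}T-\nu).$$

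Since $w>0$, the only active inequality constraint is $K\preceq\bar K$. Consequently $G=\nabla f(K)$ satisfies $G\succeq0$, $G(\bar K-K)=0$ and (11) for some $\Psi$. In particular, $G$ is singular whenever $K\ne\bar K$.

### B. Maximizers with constant W

**Lemma 3.** At a maximizer with $K=\bar K$, we have $\mu_2>\mu_-$ and $G\succ0$.

*Proof.* Here $w>p^*$, so $G=\nabla\Theta$. In the coordinates of Lemma 2,
$$G[x]=a\|\zeta\|^2+v_2\theta^2-\frac{y^2}{v_1},\qquad y=(1-\kappa)v_2\theta-T(\zeta),\qquad v_1=(1-\kappa)^2v_2+\tau-\nu .$$
Take $\theta=1-\kappa$ and $\zeta=-\operatorname{Cov}(S,T|Y_2)/a$. Then $y=(1-\kappa)^2v_2+\tau/a>0$ and $G[x]=y-y^2/v_1$. Hence $y\le v_1$, which is equivalent to $\mu_2\tau\ge a\nu$. This gives $\mu_2>\mu_-$.

Suppose now that $Gx=0$ for some $x\ne0$. Perturb $\tilde K^{-1}$ to $\tilde K^{-1}+t\,jj^{\mathsf T}$ for small $t\ge0$, choosing the vector $j$ so that $dK/dt=-xx^{\mathsf T}$ at $t=0$. This perturbation is feasible, and
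$$\Theta=-\mu_2\log\frac{v_2}{\det\tilde K}-\log\frac{v_1}{\det\tilde K}.$$
The determinant and the adjugate of a matrix are affine along a rank-one perturbation. Both fractions are therefore affine in $t$.

The first fraction is the determinant of the state block of $\tilde K^{-1}$. It is constant only if $j$ has no state component. In that case $\kappa$ and $\tau$ stay fixed while $v_2$ decreases. Then $v_1/v_2=(1-\kappa)^2+(\tau-\nu)/v_2$ is not constant, and neither is the second fraction.

Thus $\Theta$ is strictly convex in $t$, with derivative $-G[x]=0$ at $t=0$. It increases for $t>0$, which contradicts maximality. ∎

### C. Maximizers with nonconstant W

**Lemma 4.** Every maximizer satisfies
$$I(W;Y_1)-I(W;Y_2)\le C_0\,I(W;S|Y_2),\tag{16}$$
where $C_0$ depends only on $\operatorname{Var}T,N_1,N_2$. If $K\ne\bar K$, then $\mu_2<\mu_+$ and
$$I(W;Y_1)>I(W;Y_2)>I(W;S).\tag{17}$$

*Proof.* Put $d=\bar\tau-\tau\ge0$ and $x=1/v_2-1/\bar v_2\ge0$. Conditioning on $W$ lowers the covariance of $(T-\bar\kappa Y_2,Y_2)$ by a positive semidefinite matrix. The nonnegativity of its determinant gives $(\kappa-\bar\kappa)^2\le dx$. Therefore
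$$\begin{aligned}
\frac{\bar v_1}{\bar v_2}-\frac{v_1}{v_2}&=(1-\bar\kappa)^2-(1-\kappa)^2-(\bar\tau-\nu)x+\frac d{v_2}\\
&\le4\sqrt{dx}-(\bar\tau-\nu)x+\frac d{N_2}\\
&\le d\Big(\frac4{\bar\tau-\nu}+\frac1{N_2}\Big).
\end{aligned}\tag{18}$$
The quantity $2[I(W;Y_1)-I(W;Y_2)]$ is at most $v_2/v_1$ times the left side of (18). Moreover,
$$\frac{v_2}{v_1}\le2+\frac{2(\operatorname{Var}T+\nu)}{N_1},\qquad d\le\bar\tau\log\frac{\bar\tau}{\tau}\le2\operatorname{Var}(T)\,I(W;S|Y_2).$$
This proves (16).

Let $K\ne\bar K$. Since $f(K)\ge f(\bar K)$ and $w\le\bar w$, we have $\Theta(K)\ge\Theta(\bar K)$. This inequality reads
$$I(W;Y_1)-I(W;Y_2)\ge a\,I(W;S|Y_2).\tag{19}$$
If $I(W;S|Y_2)=0$, then $d=0$, and $x>0$ because $K\neq\bar K$. Then (18) gives $I(W;Y_1)<I(W;Y_2)$, contrary to (19). So $I(W;S|Y_2)>0$. This proves the first inequality in (17). Together with (16), it also gives $a\le C_0$, and hence $\mu_2<\mu_+$.

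Suppose that $I(W;Y_2)\le I(W;S)$. Replace $W$ by a constant, and replace $p$ by the value $p'\ge p$ that keeps $\rho_2$ unchanged. Neither rate in (3) decreases. The leakage does not increase, because
$$\frac{w+N_1}{p+N_1}=e^{2\rho_2}+\frac{(e^{2\rho_2}-1)\nu}{p+N_1}$$
is nonincreasing in $p$ at fixed $\rho_2$. If $\bar w>w$, then $R_1$ strictly increases. If $\bar w=w$, then $I(W;Y_2)-I(W;S)=-I(W;S|Y_2)<0$, so $R_2$ strictly increases. Both cases contradict maximality. ∎

By (17), every maximizer gives an achievable triple.

### D. Weights with two kinds of maximizers

Define four subsets of the rectangle. A parameter pair belongs to

- $\mathcal A$ if some maximizer has singular $G$;
- $\mathcal B$ if some maximizer has $K=\bar K$;
- $\mathcal C$ if some maximizer has $\mathbb EX^2\le P$;
- $\mathcal D$ if some maximizer has $\mathbb EX^2\ge P$.

These sets are closed, by compactness and continuity. Each of $\mathcal A\cup\mathcal B$ and $\mathcal C\cup\mathcal D$ is the whole rectangle.

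By Lemmas 3 and 4, the sides $\mu_2=\mu_-$ and $\mu_2=\mu_+$ lie in $\mathcal A$ and $\mathcal B$, respectively. By (15), the sides $p^*=P/4$ and $p^*=P$ lie in $\mathcal C$ and $\mathcal D$, respectively. The Poincaré–Miranda theorem now gives a common zero of
$$\operatorname{dist}(\cdot,\mathcal A)-\operatorname{dist}(\cdot,\mathcal B)\qquad\text{and}\qquad\operatorname{dist}(\cdot,\mathcal C)-\operatorname{dist}(\cdot,\mathcal D).$$
This point lies in all four sets. Fix these parameters.

Let $A$ be a maximizer with singular $G_A$, and let $B$ be a maximizer with constant $W$. By Lemma 3, $G_B\succ0$ and $A$ has $K\ne\bar K$. In particular $G_A\ne G_B$. By (11),
$$\bar v_{2,A}\ne\bar v_{2,B}\qquad\text{or}\qquad\Psi_A\ne\Psi_B.\tag{20}$$

### E. The mixture

Let $\chi$ be an even function of the state with $|\chi|\le1$ and $\mathbb E\chi(S)=0$. For small $\pi_B>0$ and $\delta\ge0$, draw $\Xi\in\{A,B\}$ according to
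$$\mathbb P\{\Xi=B\mid S=s\}=\pi_B\,(1+\delta\chi(s)),$$
and put $\pi_A=1-\pi_B$. Given $(S,\Xi)$, draw $(W,X)$ from the Gaussian kernel $P_{WX|S}$ of maximizer $\Xi$, and use its value of $p$. Apply (3) with the cloud center $(\Xi,W)$. The chain rule gives
$$L=\mu_2I(\Xi;Y_2)-a\,I(\Xi;S)+\sum_{i\in\{A,B\}}\pi_i\,L_i(P_{S|\Xi=i}),$$
where $L_i(\cdot)$ is the value of $L$ for kernel $i$ under the indicated state law.

Let $\Upsilon=\mathbb E[\chi(S)SS^{\mathsf T}]$. The two conditional state laws have mean zero and covariances
$$\Sigma_B=\bar\Sigma+\delta\Upsilon,\qquad \Sigma_A=\bar\Sigma-\delta\,\frac{\pi_B}{\pi_A}\Upsilon .$$
Their relative entropies from $\mathcal N(0,\bar\Sigma)$ are $O(\delta^2)$. The same then holds for $I(\Xi;S)$ and for their relative entropies from $\mathcal N(0,\Sigma_i)$. By data processing, every entropy in $L_i$ is within $O(\delta^2)$ of its value under the state law $\mathcal N(0,\Sigma_i)$.

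We next differentiate (14) with respect to the state covariance, keeping the kernel fixed. Along this variation, $\operatorname{tr}G_i(\bar K-K)$ is nonnegative and vanishes at the base point, so its derivative is zero. By (11), the gradient of $2L_i$ is therefore $\Psi_i-a\bar\Sigma^{-1}$. It follows that
$$L\ge L^*+\mu_2I(\Xi;Y_2)+\frac{\pi_B\delta}2\operatorname{tr}(\Psi_B-\Psi_A)\Upsilon-O(\delta^2).$$

Now use (20). If $\bar v_{2,A}\ne\bar v_{2,B}$, take $\delta=0$; then $I(\Xi;Y_2)>0$. Otherwise, let $\psi(s)=(\Psi_B-\Psi_A)[s]$ and $\chi=\frac12(\tanh\psi-\mathbb E\tanh\psi)$. The trace then equals $\operatorname{Cov}(\chi,\psi)>0$, and we take $\delta>0$ small. In both cases $L>L^*$.

This mixture is achievable. At $\delta=0$, the mutual informations of $(\Xi,W)$ with $Y_1$, $Y_2$ and $S$ tend to those of maximizer $A$ as $\pi_B\to0$. They are continuous in $\delta$ at zero, by the relative entropy bounds above. So (17) holds for $(\Xi,W)$ if we choose first $\pi_B$ and then $\delta$ small enough.

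It remains to make the power equal to $P$. Since the parameters lie in $\mathcal C\cap\mathcal D$, some time sharing of two maximizers has power exactly $P$. Scale $X$ by $1+t$ and $p$ by $(1+t)^2$ in both. For small $t$ they remain achievable, and the power becomes $(1+t)^2P$. The value of $L$ drops by $O(t^2)$, since it is smooth in $t$ and maximal at $t=0$.

Use the mixture for a fraction $\epsilon$ of the time and the scaled maximizers for the rest. Choose $t=O(\epsilon)$ so that the total power is $P$. The gain in $L$ is of order $\epsilon$ and the loss is $O(\epsilon^2)$. For small $\epsilon$, the resulting triple lies in $\mathcal R(P)$, has $R_1>r$, and violates (13). ∎

## Appendix D: Proof of Theorem 3

*Converse.* We follow Appendix B-D with one more term. By Fano's inequality,
$$nE_2\ge I(S^n;Y_2^n|M)-o(n)=h(S^n)-h(S^n,Y_2^n|M)+h(Y_2^n|M)-o(n).$$
Let $E_2^G$ be the Gaussian value of $I(S;W,Y_2)$, and put $d_E'=E_2-E_2^G$. Add $e^{-\gamma d_E'}$ to the objective, and let $\lambda=e^{\gamma(d_E-d_E')}$.

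Let $J_*$ be the gradient of $\log\det\operatorname{Cov}(S,Y_2)$ in $K$. Both $J_S$ and $J_2$ lie below $J_*$, and $J_*\preceq J_\omega$. The matrix $G$ in (10) gains the term $\lambda(J_*-J_2)\succeq0$. Equation (11) and the rank bound are unchanged.

Since $T=0$, we have $e_1=e_2$ and $v_1<v_2$, so $\Delta\succeq0$. Also $\Delta\preceq A$ because $J_1\preceq J_\omega$ and $b\ge1$, and $\Delta\preceq B$ because $G\succeq0$. Thus $\Pi=\Delta$ satisfies (4), with no condition on $R_1$.

Lemma 1 and (12), the latter now applied also to $(S,Y_2)$, give $\mu_2d_R+d_E+\lambda d_E'\ge0$. Hence $d_R,d_E,d_E'\ge-2/\gamma$. Let $\gamma\to\infty$ as before.

*Direct part.* Here $I(W;Y_1)\ge I(W;Y_2)$ always holds, so the code of Appendix B-A has constant $V$. In the i.i.d. model of Appendix A,
$$I(S^n;Y_2^n|F)\le nI(S;W,Y_2)+I(S^n;F_1|W^n,Y_2^n).$$
If $p=\operatorname{Var}(X|W,S)=0$, the index $F_1$ is absent. Otherwise, evaluation (i) gives
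$$I(U;Y_1|W)-I(U;S,Y_2|W)=C(p/N_1)-C(p/N_2)>0.$$
For fine quantization and small $\delta$, we then have $f_1<H(U|W,S,Y_2)$. The binning can thus be chosen so that $F_1$ is also asymptotically uniform and independent of $(W^n,S^n,Y_2^n)$. Hence $I(S^n;F_1|W^n,Y_2^n)=o(n)$.

Both leakage bounds now hold on average over the admissible values of $f$. By Carathéodory's theorem, time sharing among three of these values meets both bounds simultaneously. ∎

## References

[1] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, 1980.

[2] M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, 1983.

[3] A. S. Cohen and A. Lapidoth, "Generalized writing on dirty paper," *Proc. IEEE ISIT*, 2002.

[4] P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, 1974.

[5] H. Weingarten, Y. Steinberg and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, 2006.

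[6] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, 2014.

[7] Y. Steinberg, "Coding for the degraded broadcast channel with random parameters, with causal and noncausal side information," *IEEE Trans. Inf. Theory*, 2005.

[8] Y. Steinberg and S. Shamai, "Achievable rates for the broadcast channel with states known at the transmitter," *Proc. IEEE ISIT*, 2005.

[9] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, 1979.

[10] N. Merhav and S. Shamai, "Information rates subject to state masking," *IEEE Trans. Inf. Theory*, 2007.

[11] O. O. Koyluoglu, R. Soundararajan and S. Vishwanath, "State amplification subject to masking constraints," *IEEE Trans. Inf. Theory*, 2016.

[12] M. Dikshtein and S. Shamai, "Broadcasting information subject to state masking," arXiv:1810.11781, 2018.

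[13] M. Dikshtein, A. Somekh-Baruch and S. Shamai, "Broadcasting information subject to state masking over a MIMO state dependent Gaussian channel," arXiv:1901.03377, 2019.

[14] M. H. Yassaee, M. R. Aref and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, 2014.

[15] J. Villard and P. Piantanida, "Secure multiterminal source coding with side information at the eavesdropper," *IEEE Trans. Inf. Theory*, 2013.

[16] T. Liu and P. Viswanath, "An extremal inequality motivated by multiterminal information-theoretic problems," *IEEE Trans. Inf. Theory*, 2007.

[17] Y. Xu and G. Chen, "New proofs of extremal inequalities with applications," arXiv:2109.00377, 2021.

[18] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2006.

[19] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, 2010.

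[20] R. Zamir, "A proof of the Fisher information inequality via a data processing argument," *IEEE Trans. Inf. Theory*, 1998.

[21] R. Bustin, M. Payaró, D. P. Palomar and S. Shamai, "On MMSE crossing properties and implications in parallel vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2013.

[22] E. Abbe and L. Zheng, "A coordinate system for Gaussian networks," *IEEE Trans. Inf. Theory*, 2012.
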